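# The dual limit of the linearized Bregman algorithm: exact worst-case bounds for near-isometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Started at zero with a step size in the usual range, the linearized Bregman algorithm has a convergent dual sequence. We determine how far its limit can be from the dual solution of minimal norm. For matrices with $\|A^\top A-I\|\le\delta$, where $0<\delta<1$, the supremum of the relative distance over all dimensions and data is exactly
$$\min\Big\{1,\ \frac{2\delta+\sqrt{3+\delta^2}}{3\sqrt{1-\delta^2}}\Big\}.$$
The distance is zero for an exact isometry, yet this supremum tends to $1/\sqrt3$ as $\delta\downarrow0$. We also find the exact worst-case ratio of the two norms, which increases from $2/\sqrt3$ to $2$. The extremal examples have high dimension and large dynamic range, and each works for all admissible step sizes. The same constants hold for singular value thresholding with general linear measurements.

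## 1 Introduction

The linearized Bregman algorithm (LBreg) [2, 3] and the singular value thresholding algorithm (SVT) [4] are gradient methods for the duals of the augmented $\ell_1$ and nuclear-norm models [5]. Zhang, Cheng and Yin [1] proved that their dual sequences converge to a point $\bar y$ of the dual solution set; see also [6]. For sparse signals this set is typically large, and the theorem does not say which point is reached. Since the iteration starts at zero, the natural candidate is the dual solution $y^\dagger$ of minimal norm. In unaugmented $\ell_1$ recovery, the minimal-norm certificate is the one that governs stability of the support under small noise [7, 8].

This paper determines how far the convergence theorem can be strengthened in that direction. If $A^\top A=I$, then $\bar y=y^\dagger$, so one might expect $\|\bar y-y^\dagger\|/\|y^\dagger\|$ to be small whenever $\delta=\|A^\top A-I\|$ is small. We show that no such bound holds uniformly in the dimension, and we compute the exact worst case for every $\delta\in(0,1)$. It jumps from $0$ to $1/\sqrt3$ at $\delta=0$ and reaches the universal bound $1$ at $\delta=1/\sqrt5$.

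The upper bound has a short geometric proof, and the main work is the matching construction. It uses the fact that the Hilbert matrix is bounded while its partial row sums grow logarithmically. This is the mechanism behind Menshov's divergent orthogonal series and the unboundedness of triangular truncation [12, 13].

## 2 Dual solutions of the augmented $\ell_1$ model

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. Let $A\in\mathbb R^{m\times n}$, let $b\ne0$ lie in the range of $A$, and let $\tau>0$. The augmented model is
$$\min\ \|x\|_1+\frac1{2\tau}\|x\|^2\quad\text{subject to } Ax=b, \tag{1}$$
and LBreg is the iteration
$$x^{k+1}=\tau\,\mathrm{shrink}(A^\top y^k),\qquad y^{k+1}=y^k+h(b-Ax^{k+1}),\qquad y^0=0, \tag{2}$$
where $\mathrm{shrink}$ is the proximal operator of $\|\cdot\|_1$. We call $h$ *admissible* if $0<h<2/(\tau\|A\|^2)$.

Let $\hat x$ solve (1), let $S$ be its support, and put $\zeta=\mathrm{sign}(\hat x)+\hat x/\tau$. We use two facts from [1, Lemma 4 and Theorem 1]. First, the dual solution set is nonempty and equals
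$$\mathcal Y=\{y:\tau\,\mathrm{shrink}(A^\top y)=\hat x\}=\{y:(A^\top y)_S=\zeta_S,\ \|(A^\top y)_{S^c}\|_\infty\le1\}. \tag{3}$$
Second, for admissible $h$ we have $x^k\to\hat x$ and $y^k\to\bar y\in\mathcal Y$. Let $y^\dagger$ be the point of $\mathcal Y$ of least norm. The following examples summarize what earlier work gives about $\bar y$ and $y^\dagger$.

*Example 1* (Orthonormal columns). Suppose that every $x^k$ is supported in $S$. Then $y^k=hA\sum_{i=1}^k(\hat x-x^i)$ lies in the range of $A_S$, which is orthogonal to $\mathcal Y-\mathcal Y$. Hence $\bar y=y^\dagger$. This applies when $A^\top A=I$, because the entries of $A^\top y^k$ outside $S$ then stay zero.

*Example 2* (Irrepresentable designs). Paper [9] shows that the noiseless iterates stay supported in $S$ when the irrepresentable condition holds and $\tau$ is large. Again $\bar y=y^\dagger$. The recovery guarantees of [5] hold under the restricted isometry property, which does not imply this condition.

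*Example 3* (General matrices). Fejér monotonicity, as used in [1] and [10, Chapter 5], gives $\|\bar y-y^\dagger\|\le\|y^\dagger\|$ and hence $\|\bar y\|\le2\|y^\dagger\|$. Paper [11] compares gradient descent with the $\ell_2$-regularization path up to constant factors.

Our results are stated with two continuous increasing functions:
$$\xi(\delta)=\frac{2\delta+\sqrt{3+\delta^2}}{3\sqrt{1-\delta^2}},\qquad 
\Lambda(\nu)=\begin{cases}\sqrt{1+\nu^2},&0\le\nu\le1,\\[2pt] 2\nu/\sqrt{1+\nu^2},&\nu\ge1.\end{cases}$$

Section 3 develops the tools, and Section 4 proves the exact bounds. Section 5 treats restricted isometries and the nuclear norm.

## 3 Bounding and steering the dual sequence

We first derive the constraints that Fejér monotonicity imposes on $\bar y$. We then show how the magnitudes of $\hat x$ can steer the dual sequence, and prepare two profiles for the construction.

### 3.1 Fejér monotonicity

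The first lemma is standard.

**Lemma 1.** *For admissible $h$ and $y\in\mathcal Y$, the sequence $\|y^k-y\|$ is nonincreasing. Moreover,*
$$\|\bar y\|^2\le2\langle\bar y,y\rangle\qquad\text{and}\qquad\|b-Ax^{k+1}\|\le\|b\|. \tag{4}$$

*Proof.* Take two points $y,y'$, and put $u=y-y'$ and $v=\mathrm{shrink}(A^\top y)-\mathrm{shrink}(A^\top y')$. Firm nonexpansiveness gives $\langle A^\top u,v\rangle\ge\|v\|^2$, so
$$\|u-h\tau Av\|^2\le\|u\|^2-h\tau(2-h\tau\|A\|^2)\|v\|^2 .$$
Thus the map $y^k\mapsto y^{k+1}$ is nonexpansive, and it fixes every point of $\mathcal Y$. The inequalities (4) restate $\|\bar y-y\|\le\|y^0-y\|$ and $\|y^{k+1}-y^k\|\le\|y^1-y^0\|$. ∎

By (3), $\mathcal Y$ lies in the hyperplane $\{y:\langle A\zeta,y\rangle=\|\zeta\|^2\}$. Let $y^\circ$ be the point of this hyperplane nearest the origin, so that $\|y^\circ\|=\|\zeta\|^2/\|A\zeta\|$.

**Lemma 2.** *Let $h$ be admissible and $\omega,\vartheta\ge0$. Suppose that $c\in\mathcal Y$ satisfies*
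$$\|c\|^2\le(1+\omega^2)\|y^\circ\|^2\qquad\text{and}\qquad c+\vartheta(c-\bar y)\in\mathcal Y.$$
*Let $\nu_*$ be the positive root of $(1+2\vartheta)\nu^2-2(1+\vartheta)\omega\nu=1$. Then*
$$\|\bar y-y^\dagger\|\le\min\{1,\nu_*\}\|y^\dagger\|,\qquad\|\bar y\|\le\Lambda(\nu_*)\|y^\dagger\|.$$

*Proof.* Measure lengths in units of $\|y^\circ\|$, and put $\nu=\|\bar y-y^\circ\|$. Every $y\in\mathcal Y$ has $y-y^\circ\perp y^\circ$. In particular, $\|c-y^\circ\|\le\omega$. Applying (4) to $c+\vartheta(c-\bar y)$ gives
$$(1+2\vartheta)(1+\nu^2)\le2(1+\vartheta)\langle\bar y,c\rangle\le2(1+\vartheta)(1+\omega\nu).$$
Hence $\nu\le\nu_*$.

The point $y^\dagger$ is the projection of $y^\circ$ onto $\mathcal Y$, so $\|\bar y-y^\dagger\|\le\nu\le\nu\|y^\dagger\|$. Lemma 1 also gives $\|\bar y-y^\dagger\|\le\|y^\dagger\|$. This proves the first bound.

If $\nu\le1$, then $\|\bar y\|=\Lambda(\nu)\le\Lambda(\nu)\|y^\dagger\|$. If $\nu>1$, then (4) with $y=y^\dagger$ gives $\|y^\dagger-y^\circ\|\ge(\nu^2-1)/(2\nu)$. Thus $\|y^\dagger\|\ge(1+\nu^2)/(2\nu)$, and again $\|\bar y\|\le\Lambda(\nu)\|y^\dagger\|$. ∎

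### 3.2 Steering along nested faces

Let $A$ be square and invertible. Put $C=(A^\top A)^{-1}$ and $\|z\|_C^2=\langle z,Cz\rangle$, so that $\|y\|=\|A^\top y\|_C$. We describe a dual point $y$ by its *gap* $\mathbf 1-A^\top y$, and write $\alpha^-=\max\{-\alpha,0\}$.

A *chain* consists of index sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_q\ne\emptyset$ and vectors $w_0=\mathbf 1,w_1,\dots,w_q\in[0,2]^n$ such that $w_t$ vanishes on $S_t$. Its *cost* is
$$\Gamma=\sum_{t=1}^q\ \sum_{i\notin S_{t-1}}\big[C(w_t-w_{t-1})\big]_i^- .$$

**Lemma 3.** *For every chain and every $\varepsilon>0$, there is $\hat x\ge0$ with support $S_q$ and $\|\hat x\|_\infty\le\varepsilon$ such that, for $b=A\hat x$, all $\tau\ge1$ and all admissible $h$,*
$$\|\mathbf 1-A^\top\bar y-w_q\|_C^2\le\|w_q\|_C^2-\|\mathbf 1\|_C^2+4\Gamma+\varepsilon .$$

*Proof.* Let $\rho>0$ be small. Set $\hat x_i=\rho^{2t}$ on $S_t\setminus S_{t-1}$ and $\hat x_i=0$ outside $S_q$. Assume for now that $\tau\ge\rho^{-2q-2}$. Constants in $O(\cdot)$ depend only on $A$ and the chain.

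Put $g^k=\mathbf 1-A^\top y^k$. By (4), $\|x^{k+1}\|=O(1)$. Since $A^\top y^k-x^{k+1}/\tau\in[-1,1]^n$, the vector $g^k$ is within $O(1/\tau)$ of $[0,2]^n$. Also $h=O(1/\tau)$.

From $C(g^{k+1}-g^k)=h(x^{k+1}-\hat x)$ we obtain
$$\|g^{k+1}-w_t\|_C^2=\|g^k-w_t\|_C^2+2h\langle x^{k+1}-\hat x,\,g^k-w_t\rangle+h^2\|b-Ax^{k+1}\|^2 .$$
If $x_i^{k+1}>0$ then $g_i^k<0$, and if $x_i^{k+1}<0$ then $g_i^k>2$. Hence $\langle x^{k+1},g^k-w_t\rangle\le0$. The entries of $\hat x$ are at least $\rho^{2t}$ on $S_t$ and at most $\rho^{2t+2}$ elsewhere, and $1/\tau\le\rho^{2t+2}$. Therefore
$$\|g^{k+1}-w_t\|_C^2\le\|g^k-w_t\|_C^2-2h\rho^{2t}\big(\|g^k_{S_t}\|_1-O(\rho^2)\big). \tag{5}$$

Let $k_0=0$, and let $k_t$ be the first $k\ge k_{t-1}$ with $\|g^k_{S_t}\|_1\le\rho$. For small $\rho$, (5) shows that each step with $k_{t-1}\le k<k_t$ decreases the squared distance to $w_t$ by at least $h\rho^{2t+1}$. So $k_t$ is finite, and
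$$\|g^{k_t}-w_t\|_C\le\|g^{k_{t-1}}-w_t\|_C .$$

The vector $g=g^{k_{t-1}}$ is within $O(\rho)$ of a point of $[0,2]^n$ that vanishes on $S_{t-1}$. Consequently,
$$
\begin{aligned}
\|g-w_t\|_C^2-\|g-w_{t-1}\|_C^2&=\|w_t\|_C^2-\|w_{t-1}\|_C^2-2\langle g,C(w_t-w_{t-1})\rangle\\
&\le\|w_t\|_C^2-\|w_{t-1}\|_C^2+4\sum_{i\notin S_{t-1}}[C(w_t-w_{t-1})]_i^-+O(\rho).
\end{aligned}
$$
Summing over $t$ and using $g^0=w_0$ gives
$$\|g^{k_q}-w_q\|_C^2\le\|w_q\|_C^2-\|\mathbf 1\|_C^2+4\Gamma+O(\rho).$$
By (3), $w_q-\hat x/\tau$ is the gap of a point of $\mathcal Y$. Lemma 1 therefore carries this bound to the limit, with an additional error $O(1/\tau)$.

Finally, replacing $(\hat x,\tau,h)$ by $(\alpha\hat x,\alpha\tau,h/\alpha)$ leaves $(y^k)$ unchanged. Take $\alpha=\rho^{2q+2}$ with $\rho$ small enough. ∎

Thus a chain of small cost, whose endpoints have equal norms, approximately determines the dual limit.

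### 3.3 Two profiles

Fix $\delta\in(0,1)$. Define $r>0$ and $\eta$ by
$$3r^2+2\delta r=1,\qquad\eta=\frac{\delta}{1+\delta}. \tag{6}$$
Then $r>1/3$, $3\delta r<1$, and $\xi(\delta)=(r+\delta)/\sqrt{1-\delta^2}$.

The first profile describes our chain on a large scale. When a fraction $\sigma$ of the support has gap zero, most of the remaining support will have gap $a(\sigma)$. Most coordinates outside the support will have gap near $p(\sigma)$.

**Lemma 4.** *There are smooth functions $a:[0,1]\to(0,2)$ and $p:[0,1]\to[1,2]$ with $a(0)=p(0)=1$, $p(1)=2$ and $p'>0$, such that*
$$a-\eta\big((1-\sigma)a+rp\big)\ \text{ is constant},\qquad\gamma:=p'-\frac{a'}r=\frac{a^2}{2r^2p}. \tag{7}$$

*Proof.* Use $p\in[1,2]$ as the parameter. With $c_0=1/(\delta r)-1>2$, set
$$u=\frac{r^2(4-p^2)}{1-\delta r(1+p)}=\frac r\delta\cdot\frac{4-p^2}{c_0-p},\qquad a=1+\eta(u+rp-1-r),\qquad\sigma=1-\frac ua .$$
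Then $a\ge1-\eta>0$ and $u=(1-\sigma)a$, which gives the first identity in (7). At $p=1$ we have $u=a=1$ and $\sigma=0$. At $p=2$ we have $u=0$ and $\sigma=1$.

Next,
$$\frac{du}{dp}=\frac r\delta\Big(1-\frac{c_0^2-4}{(c_0-p)^2}\Big)<\frac r\delta,\qquad\text{so}\qquad 1-\frac1r\frac{da}{dp}>1-\eta-\frac\eta\delta=0 .$$
Direct substitution gives
$$(1-\sigma)a^2+r^2p^2-\eta(u+rp)^2=(1-\eta)\big[u(1-\delta r(1+p))+r^2p^2\big]=4(1-\eta)r^2 .$$
Differentiating, and using $da=\eta\,d(u+rp)$, yields
$$a^2\,d\sigma=2r^2p\,(dp-da/r).$$
Hence $d\sigma/dp>0$, so $\sigma$ can serve as the parameter, and the second identity in (7) follows. Finally, $u\le a$ gives $a-1\le\eta(a-1+r)$, that is, $a\le1+\delta r<2$. ∎

The second profile describes the moving front. For an integer $M\ge1$, let $\kappa_d=1/d$ for $1\le d\le M$, and $\kappa_d=0$ for all other integers $d$. Put
$$H=\sum_d\kappa_d,\qquad\phi(d)=\frac1H\sum_{d'<d}\kappa_{d'},\qquad R_j(i)=\kappa_{j-i}-\kappa_{i-j}.$$
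The function $\phi$ is nondecreasing, vanishes for $d\le1$, and equals $1$ for $d>M$.

**Lemma 5.**

1. *There is an absolute constant $c_1$ such that $\sum_j\big(\sum_iR_j(i)v(i)\big)^2\le c_1\sum_iv(i)^2$ for all $v\in\ell_2(\mathbb Z)$.*
2. *For every finite interval $I\subset\mathbb Z$, we have $\sum_i\big|\sum_{j\in I}R_j(i)\big|\le4M$.*
3. *We have $\sum_iR_j(i)\phi(i-t)=-Q(j-t)$, where $0\le Q\le H/2+2$ and $Q(D)=0$ for $|D|>2M$.*

*Proof.* The convolution in part 1 has a Fourier multiplier of modulus $2|\sum_{d=1}^M\sin(d\theta)/d|$. These sums are bounded uniformly in $M$ and $\theta$ [14].

For part 2, write $\sum_{j\in I}R_j=\sum_d\kappa_d(\mathbf 1_{I-d}-\mathbf 1_{I+d})$. The two indicators differ at no more than $4d$ points.

In part 3, $Q(D)=\sum_d\kappa_d\big(\phi(D+d)-\phi(D-d)\big)$. This is nonnegative and vanishes for $|D|>2M$. Each difference involves $2d$ consecutive values of $\kappa$, so it is at most $H^{-1}\sum_{d'=1}^{2d}\kappa_{d'}\le\phi(d)+2/H$. It remains to note that
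$$\sum_d\kappa_d\phi(d)=H^{-1}\sum_{d'<d}\kappa_d\kappa_{d'}\le H/2.\qquad∎$$

## 4 Worst-case analysis

We prove the upper bounds first, and then show that one family of examples attains both in the limit.

**Theorem 1.** *Suppose $\|A^\top A-I\|\le\delta<1$. For every nonzero $b$ in the range of $A$, every $\tau>0$ and every admissible $h$,*
$$\|\bar y-y^\dagger\|\le\min\{1,\xi(\delta)\}\,\|y^\dagger\|,\qquad\|\bar y\|\le\Lambda(\xi(\delta))\,\|y^\dagger\| .$$

*Proof.* Let $G=A^\top A$ and $c=AG^{-1}\zeta$. Since $A^\top c=\zeta$, the set (3) contains $c$ and is symmetric about it. The Kantorovich inequality gives
$$\frac{\|c\|^2}{\|y^\circ\|^2}=\frac{\langle\zeta,G^{-1}\zeta\rangle\langle\zeta,G\zeta\rangle}{\|\zeta\|^4}\le\frac1{1-\delta^2}.$$
Apply Lemma 2 with $\vartheta=1$ and $\omega=\delta/\sqrt{1-\delta^2}$. The positive root of $3\nu^2-4\omega\nu=1$ is $\xi(\delta)$. ∎

**Theorem 2.** *Let $\delta\in(0,1)$ and $\varepsilon>0$. There exist $n$, a symmetric positive definite $A\in\mathbb R^{n\times n}$ with $\|A^\top A-I\|\le\delta$, and $\hat x\ne0$ such that, for $b=A\hat x$, every $\tau\ge\|\hat x\|_\infty$ and every admissible $h$,*
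$$\|\bar y-y^\dagger\|\ge\big(\min\{1,\xi(\delta)\}-\varepsilon\big)\|y^\dagger\|,\qquad\|\bar y\|\ge\big(\Lambda(\xi(\delta))-\varepsilon\big)\|y^\dagger\| .$$

The construction works as follows. The support entries of $A^\top y$ reach $+1$ one block at a time. A weak Hilbert-kernel coupling turns this moving front into a spike, which briefly lifts a small set of off-support entries to the threshold. The iteration pushes these entries back a little. Over many rounds the pushes accumulate, and almost all off-support entries finish near $-1$.

*Proof.* The values of $\delta$ for which $r$ in (6) is rational are dense, and $\xi$ and $\Lambda$ are continuous. After decreasing $\delta$ slightly, it therefore suffices to treat rational $r$ and to build examples indexed by $K\to\infty$ with two properties:

- $\|A^\top A-I\|\to\delta$;
- both ratios tend to the bounds of Theorem 1, uniformly in $\tau$ and $h$.

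Below, constants in $O(\cdot)$ depend only on $\delta$.

**Coordinates.** Let $L=K^2$, choose $M$ so that $H\ge L$, and put $N=LM$ and $T=LN$. Choose a positive integer $s$ such that $s/T$ and $r^2s/N^L$ are integers. The coordinates form two sets:

- $S$ has $s$ elements and is split into $T$ equal *blocks*. We identify vectors that are constant on blocks with functions on $\{1,\dots,T\}$.
- $F$ has $r^2s$ elements and is split into equal *cells* labelled by $\{1,\dots,N\}^L$.

In this proof, the sums over coordinates in inner products, $\|\cdot\|^2$, $\|\cdot\|_1$ and $\Gamma$ are divided by $s$. Thus a block has mass $1/T$ and $F$ has mass $r^2$. This normalization does not affect transposes, operator norms, ratios of norms, or the validity of Lemma 3.

Write $j\in\{1,\dots,T\}$ as $j=(\ell-1)N+\mu$ with $1\le\mu\le N$. Call $\ell$ the *round* of $j$, and put $\sigma_j=\ell/L$. Call $j$ *good* if $2M<\mu\le N-2M$. Let $E_j\subset F$ be the union of the cells whose $\ell$th label is $\mu$, and let
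$$\chi_j=\mathbf 1_{E_j}-\mathbf 1_F/N.$$
The sets $E_j$ of one round partition $F$, so their $\chi_j$ sum to zero. Each $\chi_j$ is orthogonal to $\mathbf 1_F$, and
$$\langle\chi_j,\chi_{j'}\rangle=\begin{cases}\frac{r^2}N\big(1_{j=j'}-\frac1N\big),&j,j'\text{ in the same round},\\ 0,&\text{otherwise}.\end{cases} \tag{8}$$

**The matrix.** With $a,p,\gamma$ from Lemma 4, put
$$\lambda_j=\frac{\gamma(\sigma_j)}L,\qquad\beta_j=\begin{cases}\big(1-\frac1K\big)\dfrac{2p(\sigma_j)}{H\,a(\sigma_j)},&j\text{ good},\\[4pt]0,&\text{otherwise}.\end{cases}$$
Define $B:\mathbb R^S\to\mathbb R^F$ by
$$Bv=T\sum_j\beta_j\langle R_j,v\rangle\chi_j .$$
For good $j$, the function $R_j$ is supported in $\{1,\dots,T\}$ and has sum zero. Hence $B\mathbf 1_S=0$. Also $B^\top\mathbf 1_F=0$.

Let $e=(\mathbf 1_S,\mathbf 1_F/r)$, so that $\|e\|^2=2$, and let $Pz=\langle e,z\rangle e$. Define
$$C_0=\frac{I-\eta P}{1-\delta},\qquad U=\begin{pmatrix}I&0\\-B&I\end{pmatrix},\qquad C=U^\top C_0U,\qquad A=C^{-1/2}.$$
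The eigenvalues of $C_0^{-1}$ are $1-\delta$ and $1+\delta$. Since $U$ fixes every vector of the form $z=(\alpha\mathbf 1_S,\alpha'\mathbf 1_F)$, such a vector satisfies
$$\|z\|_C^2=\|z\|_{C_0}^2=\frac{\alpha^2-2\delta r\alpha\alpha'+r^2\alpha'^2}{1-\delta^2}. \tag{9}$$

**Claim 1:** $\|C-C_0\|=O(1/K)$, and hence $\|A^\top A-I\|\to\delta$.

Apply (8), and then Lemma 5(1) to the block averages of $v$. This gives
$$\|Bv\|^2\le\frac{r^2}N\sum_j\beta_j^2\big(T\langle R_j,v\rangle\big)^2\le c_1r^2L\,\max_j\beta_j^2\,\|v\|^2 .$$
Thus $\|B\|=O(\sqrt L/H)=O(1/K)$, which proves the claim.

**The chain.** Let $T'=T-T/K$, which is a multiple of $N$. For $0\le t\le T'$, put $a_t=a(t/T)$, $p_t=p(t/T)$ and
$$v_t(i)=a_t\phi(i-t),\qquad f_t=p_t\mathbf 1_F+\sum_{j\le t}\lambda_j\chi_j,\qquad w_t=(v_t,\ f_t+Bv_t).$$
Thus $Uw_t=(v_t,f_t)$. Consider the sequence
$$\mathbf 1,\ w_0,\ w_1,\ \dots,\ w_{T'},\ w_{\rm end}:=(0,2\cdot\mathbf 1_F).$$
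Attach the empty set to $\mathbf 1$, the union of the first $t$ blocks to $w_t$, and $S$ to $w_{\rm end}$. Each vector vanishes on its set.

**Claim 2:** For large $K$, all these vectors lie in $[0,2]^n$, so they form a chain.

The entries of $v_t$ lie in $[0,2]$ because $0<a<2$. By Lemma 5(3),
$$Bv_t=-\sum_j\beta_ja_tQ(j-t)\chi_j .$$
A nonzero term requires $j$ good and $|j-t|\le2M$. So $Bv_0=0$. For $t\ge1$ there are at most $4M+1$ nonzero terms, all in the round of $t$, and their sets $E_j$ are disjoint. For these terms, $|\sigma_j-t/T|\le1/L$ and $H\ge L$ give
$$0\le\beta_ja_tQ(j-t)\le(1-1/K)p_t+O(1/L).$$
The constant parts of the $\chi_j$ contribute $O(M/N)=O(1/L)$ in total.

Complete rounds cancel in $f_t$, so every entry of $f_t$ is $p_t+O(1/L)$. Hence every entry of $f_t+Bv_t$ lies between $p_t/K-O(K^{-2})$ and $p_t+O(K^{-2})$. Since $1\le p_t\le2-(\min p')/K$, the claim follows.

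**Claim 3:** The cost of the chain is $O(1/K)$.

For a step from $w$ to $w'$, put $\psi=(I-\eta P)U(w'-w)$. Then
$$(1-\delta)\,C(w'-w)=(\psi_S-B^\top\psi_F,\ \psi_F). \tag{10}$$
The map $I-\eta P$ has norm $O(1)$ with respect to $\|\cdot\|_1$.

For the first step, $U(w'-w)=(v_0-\mathbf 1_S,0)$ has $\ell_1$ norm $O(M/T)$. For the last step, $U(w'-w)=(-v_{T'},(2-p_{T'})\mathbf 1_F)$ has $\ell_1$ norm $O(1/K)$. In both cases $\psi_F$ is constant, so $B^\top\psi_F=0$. These two steps cost $O(1/K)$.

Now consider the step from $w_{t-1}$ to $w_t$, and write $\Delta$ for increments. We have
$$\Delta v(i)=\Delta a\,\phi(i-t)-a_{t-1}\frac{\kappa_{i-t}}H,\qquad\Delta f=\Delta p\,\mathbf 1_F+\lambda_t\chi_t. \tag{11}$$
Both have $\ell_1$ norm $O(1/T)$, and so does $\psi$. The vector $\psi_F-\lambda_t\chi_t$ is constant. Therefore, by (8),
$$B^\top\psi_F=r^2L\lambda_t\Big(\beta_tR_t-\frac1N\sum_{j\text{ in the round of }t}\beta_jR_j\Big). \tag{12}$$
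The good indices of a round form an interval on which $\beta_j$ is constant. By Lemma 5(2), the second term in (12) has $\ell_1$ norm $O(M/(NT))=O(1/(LT))$.

If $t$ is not good, then $\beta_t=0$ and the step costs $O(1/T)$. There are at most $4ML=4T/L$ such steps, so together they cost $O(1/L)$.

Suppose that $t$ is good. Then $\sum_{i=1}^T\phi(i-t)=T-t+O(M)$ and $\sum_{i=1}^T\kappa_{i-t}=H$. From (11) and the first identity in (7),
$$\eta\langle e,(\Delta v,\Delta f)\rangle=\eta\,\Delta\big((1-t/T)a_t+rp_t\big)+O(M/T^2)=\Delta a+O(M/T^2).$$
Since $\lambda_t/N=\gamma(\sigma_t)/T$ and $\gamma=p'-a'/r$, we obtain, entry by entry,
$$\psi_F=\lambda_t\mathbf 1_{E_t}+\Delta p-\frac{\Delta a}r-\frac{\gamma(\sigma_t)}T+O\Big(\frac M{T^2}\Big)=\lambda_t\mathbf 1_{E_t}+O\Big(\frac1{LT}\Big).$$
As $\lambda_t>0$, the coordinates in $F$ cost $O(1/(LT))$.

On $S$, only the blocks $i\ge t$ enter the cost. On these blocks $R_t(i)=-\kappa_{i-t}$, and
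$$\psi_S(i)=-a_{t-1}\frac{\kappa_{i-t}}H+\Delta a\,(\phi(i-t)-1)+O(M/T^2).$$
The middle term is supported on $t\le i\le t+M$, so its $\ell_1$ norm is $O(M/T^2)$. The second identity in (7) gives
$$r^2L\lambda_t\beta_t=(1-1/K)\,a(\sigma_t)/H.$$
Hence, on these blocks and up to an error of $\ell_1$ norm $O(1/(LT))$,
$$(\psi_S-B^\top\psi_F)(i)=\Big[\Big(1-\frac1K\Big)a(\sigma_t)-a_{t-1}\Big]\frac{\kappa_{i-t}}H .$$
The right side has $\ell_1$ norm $O(1/(KT))$. By (10), each good step costs $O(1/(KT))$. Summing over at most $T$ steps proves the claim.

**The two dual solutions.** By (6) and (9),
$$\|\mathbf 1\|_C^2=\|w_{\rm end}\|_C^2=\frac{4r^2}{1-\delta^2}.$$
Lemma 3 therefore gives $\hat x\ge0$, with support $S$ and $\|\hat x\|_\infty\le1/K$, such that for all $\tau\ge1$ and all admissible $h$,
$$\|A^\top\bar y-(\mathbf 1_S,-\mathbf 1_F)\|_C^2=O(1/K). \tag{13}$$

Let $Z=\{z:z_S=\mathbf 1_S,\ \|z_F\|_\infty\le1\}$. The vector $A^\top y^\dagger-\hat x/\tau$ minimizes $\|z+\hat x/\tau\|_C^2$ over $Z$. By Claim 1, this objective differs from $\|z\|_{C_0}^2$ by $O(1/K)$ on $Z$. The minimizer of $\|z\|_{C_0}^2$ over $Z$ is constant on $F$ by symmetry, and by (9) the constant is $\min\{1,\delta/r\}$. Strong convexity now gives
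$$\|A^\top y^\dagger-(\mathbf 1_S,\min\{1,\delta/r\}\mathbf 1_F)\|_C^2=O(1/K). \tag{14}$$

Let $K\to\infty$ and write $\xi=\xi(\delta)$. By (9), (13) and (6),
$$\|\bar y\|^2\to1+\xi^2=\frac{4r\xi}{\sqrt{1-\delta^2}} .$$
The conditions $\delta\le r$, $\delta\le1/\sqrt5$ and $\xi\le1$ are equivalent. Combining (9), (13) and (14), we find:

- if $\xi\le1$, then $\|y^\dagger\|\to1$ and $\|\bar y-y^\dagger\|\to\xi$;
- if $\xi\ge1$, then $\|y^\dagger\|$ and $\|\bar y-y^\dagger\|$ both tend to $2r/\sqrt{1-\delta^2}=(1+\xi^2)/(2\xi)$.

In both cases the two ratios tend to $\min\{1,\xi\}$ and $\Lambda(\xi)$, uniformly in $\tau\ge1$ and $h$.

To obtain the stated range of $\tau$, replace $A$ by $\mathrm{diag}(A,1)$ and $\hat x$ by $(\hat x,1)$, so that $\|\hat x\|_\infty=1$. The iteration splits, and a step size admissible for the new matrix is admissible for $A$. Both $\bar y$ and $y^\dagger$ gain the entry $1+1/\tau\le2$, which adds at most $4/s\to0$ to their squared norms. ∎

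**Remark 1.** Letting $\delta\uparrow1$ shows that the factor $2$ in Example 3 is optimal for LBreg. The other bound in that example is already optimal at $\delta=1/\sqrt5$, where the bound on the condition number of $A$ is the golden ratio.

**Remark 2.** The dual limit is not continuous in $A$ uniformly over dimensions. The matrices in Theorem 2 satisfy $\|A-I\|\le\delta$. With $c$ as in Theorem 1, we have $\|y^\dagger-y^\circ\|\le\|c-y^\circ\|=O(\delta)\|y^\circ\|$ as $\delta\downarrow0$, and so $\|y^\dagger-\zeta\|=O(\delta)\|\zeta\|$. For the identity matrix and the same $\hat x$, both dual solutions equal $\zeta$. Thus the perturbation moves $y^\dagger$ by $O(\delta)\|\zeta\|$, while it can move $\bar y$ by about $\|\zeta\|/\sqrt3$.

**Remark 3.** These are worst-case statements. The dimension and the dynamic range of $\hat x$ grow very quickly with $K$, and we have not optimized either.

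## 5 Extension to restricted isometries and the nuclear norm

The recovery results of [5] concern underdetermined systems and low-rank matrices. We now treat both settings.

### 5.1 Restricted isometries

Let $\delta_{2s}(A)$ be the least $\delta$ such that $\big|\|Ax\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all $2s$-sparse $x$. For this larger class of matrices, we determine the worst case in the limit $\delta\downarrow0$.

**Theorem 3.** *Let $0<\delta<1/4$. Suppose that $\delta_{2s}(A)\le\delta$, that $b=Ax^0$ with $x^0\neq0$ an $s$-sparse vector, that $\tau\ge\|x^0\|_\infty$, and that $h$ is admissible. Then, for an absolute constant $c_2$,*
$$\|\bar y-y^\dagger\|\le\big(1/\sqrt3+c_2\sqrt\delta\big)\|y^\dagger\| .$$
*For every such $\delta$ there are instances satisfying these hypotheses, with $m/n$ arbitrarily small, in which $\|\bar y-y^\dagger\|>\|y^\dagger\|/\sqrt3$.*

*Proof.* We start with the standard null-space estimate; see [15, Chapter 6]. Split the entries of a vector $x$, in decreasing order of magnitude, into consecutive sets $I_0,I_1,\dots$ of size $s$, the last possibly smaller. Expanding $\langle Ax_{I_0},Ax\rangle$ gives
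$$(1-\delta)\|x_{I_0}\|\le\sqrt{1+\delta}\,\|Ax\|+\delta\sum_{j\ge1}\|x_{I_j}\|.$$
The last sum is at most $\|x\|_1/\sqrt s\le\|x_{I_0}\|+\|x_{I_0^c}\|_1/\sqrt s$. Hence, for $S=\mathrm{supp}\,x^0$,
$$(1-2\delta)\|x_S\|\le\sqrt{1+\delta}\,\|Ax\|+\delta\|x_{S^c}\|_1/\sqrt s .$$

Put $\zeta=\mathrm{sign}(x^0)+x^0/\tau$, so that $\|\zeta\|\le2\sqrt s$. For all $x$ we obtain
$$\langle\zeta,x\rangle\le\varrho\|Ax\|+\theta\|x_{S^c}\|_1,\qquad\varrho=\frac{\sqrt{1+\delta}\,\|\zeta\|}{1-2\delta},\quad\theta=\frac{2\delta}{1-2\delta}<1 .$$
The right side is the support function of the compact convex set
$$\{A^\top c+w:\|c\|\le\varrho,\ w_S=0,\ \|w\|_\infty\le\theta\},$$
so this set contains $\zeta$. The corresponding $c$ satisfies the optimality condition for (1) at $x^0$. Thus $\hat x=x^0$ and $c\in\mathcal Y$.

Take $\vartheta=(1-\theta)/(1+\theta)=1-4\delta$. Then $(1+\vartheta)\theta+\vartheta=1$, so $c+\vartheta(c-\bar y)\in\mathcal Y$. Since $\|y^\circ\|\ge\|\zeta\|/\sqrt{1+\delta}$, Lemma 2 applies with
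$$\omega^2=\frac{(1+\delta)^2}{(1-2\delta)^2}-1=O(\delta).$$
It gives $\nu_*=1/\sqrt3+O(\sqrt\delta)$.

For the lower bound, use Theorem 2 and $\xi(\delta)>1/\sqrt3$. Let $s$ be the sparsity of $\hat x$. Replace $A$ by $\mathrm{diag}(A,A')$ and $\hat x$ by $(\hat x,0)$, where $\delta_{2s}(A')\le\delta$. Such matrices $A'$ exist with $n'$ columns and $O(\delta^{-2}s\log n')$ rows [15, Chapter 9]. The new entries of $\bar y$ and $y^\dagger$ are zero, and $m/n\to0$ as $n'\to\infty$. ∎

### 5.2 The nuclear norm

Replace (1) by
$$\min\ \|X\|_*+\frac1{2\tau}\|X\|_F^2\quad\text{subject to }\mathcal A(X)=b,$$
and replace $\mathrm{shrink}$ in (2) by soft thresholding of the singular values. This is SVT for a general linear operator. The two facts quoted from [1] hold for every norm, so $\bar y$ and $y^\dagger$ are defined as before.

**Theorem 4.** *Let $0<\delta<1$. For SVT with $\|\mathcal A^*\mathcal A-I\|\le\delta$, the suprema of $\|\bar y-y^\dagger\|/\|y^\dagger\|$ and $\|\bar y\|/\|y^\dagger\|$ are $\min\{1,\xi(\delta)\}$ and $\Lambda(\xi(\delta))$. They are taken over all matrix sizes, all such operators, all consistent $b\ne0$, all $\tau>0$ and all admissible $h$.*

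*Proof.* Let $\hat X=V_1\Sigma V_2^\top$ be a compact singular value decomposition of the solution, and put $\zeta=V_1V_2^\top+\hat X/\tau$. The dual solution set is
$$\{y:\mathcal A^*y=\zeta+W,\ V_1^\top W=0,\ WV_2=0,\ \|W\|\le1\}.$$
The admissible $W$ form a symmetric set orthogonal to $\zeta$. Together with firm nonexpansiveness, this is all that the proofs of Lemmas 1 and 2 and Theorem 1 use. The upper bounds follow.

For sharpness, take $A$ and $\hat x$ from Theorem 2 and set $\hat X=\mathrm{Diag}(\hat x)$. Let $\mathcal A(X)$ consist of $A\,\mathrm{diag}(X)$ followed by the off-diagonal entries of $X$. Then $\|\mathcal A^*\mathcal A-I\|\le\delta$. The SVT iterates stay diagonal and reproduce (2).

The first component of any dual solution lies in the set (3), and every point of (3), padded with zeros, is a dual solution. So $\bar y$ and $y^\dagger$ are those of Theorem 2, padded with zeros. ∎

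Theorem 4 does not cover matrix completion, since a sampling operator with missing entries is not injective.
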